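\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,textcomp,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BALL}{\mathbb{B}}
\newcommand{\SPHERE}{\mathbb{S}}
\newcommand{\LL}{\mathcal{L}_0}
\newcommand{\PR}{\mathcal{R}_0}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\cpl}{\text{\normalfont\textcent}}
\newcommand{\lconj}{\ell_0^{\cpl}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
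\DeclareMathOperator{\Tr}{Tr}

\title{The Convex Function Hidden in the $l_0$ Pseudonorm:\\
an Explicit Formula in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a vector of $\RR^d$ is the size of its support.
Chancelier and De Lara proved that it agrees, on the Euclidean unit sphere,
with a proper convex lower semicontinuous function $\LL$, which is its convex
envelope on the unit ball. They computed $\LL$ inside the ball for $d\le 2$.
We compute it at every point, in every dimension and for every $\ell_p$ norm
with $1<p<\infty$. The formula depends on a single threshold, which solves a
monotone scalar equation, and the hidden convexity theorem is its boundary case.
The same threshold yields a subgradient and an optimal decomposition into sparse
vectors, in which only two consecutive sparsity levels occur. Consequently, the
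level sets of $\LL$ are the Minkowski interpolations of consecutive $k$-support
balls. We also obtain the convex envelope of the rank on Schatten balls, and we
extend hidden convexity to sequence spaces. In the Euclidean case, the values
of $\LL$ have algebraic degree at most six, and they can be expressed by
radicals at all rational points of the ball if and only if $d\le 2$.
Finally, we find the sharp bound on the gap between $\LL$ and the perspective
relaxation.
\end{abstract}

\noindent{\bf Keywords}: $\ell_0$ pseudonorm, hidden convexity, Capra conjugacy,
convex envelope, $k$-support norms, rank function.

\section{Introduction}

The number $\ell_0(x)$ of nonzero entries of a vector $x\in\RR^d$ is the basic
measure of sparsity. Its convex envelope over the whole space vanishes.
Nevertheless, Chancelier and De Lara \cite[Theorems~3.5 and~4.1]{CDL21} showed,
by means of the Capra (constant along primal rays) conjugacy, that there is a
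proper convex lower semicontinuous (lsc) function $\LL$ such that
\begin{equation}
  \LL(x)=\ell_0(x)\quad\text{whenever }\norm{x}_2=1 .
  \label{eq:source}
\end{equation}
They called this property \emph{hidden convexity}. They later extended it to
nondecreasing functions of~$\ell_0$, and to norms that are orthant-strictly
monotonic together with their duals, such as the $\ell_p$ norms for $1<p<\infty$
\cite{CDL22b}. The analogue for the rank and the Frobenius norm is in~\cite{BCDP}.
The function $\LL$ is the convex envelope of $\ell_0$ on the unit ball \cite{BCD},
and it is the objective of the convex lower bound programs of
\cite[\S2.3.3]{CDL26}.

In these works, the value of $\LL$ inside the ball is given as a Fenchel
conjugate, as a convex hull, or as the value of a convex program in $d^2$
variables. To our knowledge, explicit formulas were available only for $p=2$ and
$d\le2$ \cite[\S4.2]{CDL21}, and for $p\in\{1,\infty\}$, where $\LL$ reduces to
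the $\ell_1$ norm and hidden convexity fails for $d\ge 2$ \cite{BCD,LCD}.

We extend the identity~\eqref{eq:source} from the sphere to the entire ball, for
all $d$ and all $1<p<\infty$. Given $x\ne0$ and a threshold $\tau>0$, write
$\sum_i\min\{1,|x_i|/\tau\}=k+\eta$, with $k$ an integer and $0<\eta\le1$.
Raise to $\tau$ every nonzero modulus $|x_i|$ that lies below~$\tau$, and let
$m_j$ be the $\ell_p$ norm of the $j$ largest resulting moduli. Our main result,
Theorem~\ref{th:main}, states that, when $\norm{x}_p\le1$,
\begin{equation}
  \LL(x)=k+\eta\,m_{k+1},\quad\text{where $\tau$ solves}\quad
  (1-\eta)\,m_k+\eta\,m_{k+1}=\min\{1,\norm{x}_1\}.
  \label{eq:intro}
\end{equation}
On the sphere, $\tau$ is the smallest nonzero modulus and \eqref{eq:intro}
becomes~\eqref{eq:source}. The proof does not use~\eqref{eq:source}.

Several ingredients come from earlier work. For one fixed~$k$, the convex hull of
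the $k$-sparse vectors of the ball is the unit ball of the $k$-support norm,
which is computed by a thresholding rule \cite{AFS,MPS,KTR}. Keeping large entries
and sampling small ones proportionally to their size is the standard method of
unbiased sparsification; there, the threshold is set by a second moment
\cite{WWLZ} or by a prescribed cardinality \cite{Barnes}. The sampling scheme we
use is due to Madow \cite{Madow}, and the concavity of top-$k$ norms in~$k$ was
exploited in \cite[Lemma~6]{LCD} to compute subgradients on the sphere.
The function $\LL$, however, involves all sparsity levels at once. The new point
is that setting the threshold through the \emph{mean norm} of the sparsified
vector gives a decomposition that is optimal among all mixtures of all levels.
\smallskip

Sect.~\ref{sec:background} fixes notation and defines $\LL$.
In Sect.~\ref{sec:threshold}, we attach to each threshold a sparse decomposition
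and a dual vector. Sect.~\ref{sec:main} contains the main theorem and its
consequences for level sets, matrices and sequences.
Sect.~\ref{sec:euclid} treats the Euclidean case; in particular, it shows that
the scalar equation in~\eqref{eq:intro} cannot be replaced by a formula in
radicals when $d\ge3$. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{The Capra conjugacy and the function $\LL$}
\label{sec:background}

We recall top-$k$ norms and $k$-support balls in~\S\ref{ss:norms}, and the
definition of $\LL$ in~\S\ref{ss:capra}.
Throughout, $1<p<\infty$ and $1/p+1/q=1$. The unit sphere and the unit ball of
$\norm{\cdot}_p$ on $\RR^d$ are $\SPHERE$ and $\BALL$. For a set $C$, the function
$\delta_C$ equals $0$ on $C$ and $+\infty$ elsewhere, $\sigma_C$ is the support
function and $\co C$ is the convex hull. The Fenchel conjugate of $f$ is
$f^\star$. Convex functions take values in $\RR\cup\{+\infty\}$, and
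$\sign(0)=0$.

\subsection{Top-$k$ norms and $k$-support balls}
\label{ss:norms}

For $K\subset\{1,\dots,d\}$, the vector $y_K$ is obtained from $y$ by setting to
zero the entries outside~$K$. For $a\in\{p,q\}$ and $j\in\{0,\dots,d\}$, we put
\[
  \norm{y}_{a,j}=\max_{|K|\le j}\norm{y_K}_a ,
  \qquad
  C_j=\co\{x\in\BALL \mid \ell_0(x)\le j\}.
\]
The set $C_j$ is compact and convex, and $\sigma_{C_j}=\norm{\cdot}_{q,j}$ by
H\"older duality. For $j\ge1$, the function $\norm{\cdot}_{q,j}$ is a
\emph{top-$j$ norm}, and $C_j$ is the unit ball of its dual, the
\emph{$j$-support norm}. We interpolate between these balls by Minkowski sums:
\begin{equation}
  C_{j+\theta}=(1-\theta)C_j+\theta C_{j+1},
  \qquad j\in\{0,\dots,d-1\},\ \theta\in[0,1].
  \label{eq:Ct}
\end{equation}
These compact convex sets have support functions
\begin{equation}
  \sigma_{C_{j+\theta}}(y)=(1-\theta)\norm{y}_{q,j}+\theta\norm{y}_{q,j+1},
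  \label{eq:sigmaCt}
\end{equation}
so that $C_t\subset C_{t'}$ when $0\le t\le t'\le d$.

\subsection{Background on the Capra conjugacy}
\label{ss:capra}

The \emph{Capra coupling} \cite{CDL21,CDL22a} is given by
$\cpl(x,y)=\scal{x}{y}/\norm{x}_p$ for $x\neq0$, and by $\cpl(0,y)=0$.
The Capra conjugate of $\ell_0$ is $\lconj(y)=\sup_x[\cpl(x,y)-\ell_0(x)]$.
Maximizing first over the vectors with at most $j$ nonzero entries, one gets the
known expressions
\begin{equation}
  \lconj(y)=\max_{j=0,\dots,d}\big[\norm{y}_{q,j}-j\big]
  =(\ell_0+\delta_\BALL)^\star(y).
  \label{eq:conj}
\end{equation}

\begin{definition}[\cite{CDL21,CDL22b}]
The function $\LL:\RR^d\to\RR\cup\{+\infty\}$ is
\begin{equation}
  \LL(x)=\sup_{y\in\RR^d}\big[\scal{x}{y}-\lconj(y)\big].
  \label{eq:L0}
\end{equation}
\end{definition}

By~\eqref{eq:conj}, $\LL$ is the greatest convex lsc function below
$\ell_0+\delta_\BALL$. Since $|x_i|\le1$ on $\BALL$, it follows that
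\begin{equation}
  \norm{\cdot}_1+\delta_\BALL\le\LL\le\ell_0+\delta_\BALL .
  \label{eq:sandwich}
\end{equation}
Thus $\LL(0)=0$ and $\LL=+\infty$ outside $\BALL$. The Capra biconjugate
$\sup_y[\cpl(x,y)-\lconj(y)]$ of $\ell_0$ at $x\ne0$ is $\LL(x/\norm{x}_p)$.
Hence $\ell_0$ equals its Capra biconjugate if and only if $\LL=\ell_0$
on~$\SPHERE$.

The next observation is a variant of \cite[Lemma~6]{LCD}.

\begin{lemma}
\label{le:concave}
Let $y\in\RR^d$ and $k\in\{0,\dots,d-1\}$ satisfy
$\norm{y}_{q,k+1}-\norm{y}_{q,k}=1$. Then the maximum in~\eqref{eq:conj} is
attained both at $j=k$ and at $j=k+1$.
\end{lemma}

\begin{proof}
The numbers $\norm{y}_{q,j}^q$ are the partial sums of a nonincreasing sequence,
so they are concave in~$j$. As $t\mapsto t^{1/q}$ is concave and increasing, the
sequence $j\mapsto\norm{y}_{q,j}-j$ is concave. Its increment from $k$ to $k+1$
is zero. Therefore, earlier increments are nonnegative and later ones are
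nonpositive.
\end{proof}

\section{Thresholds and sparse decompositions}
\label{sec:threshold}

In~\S\ref{ss:G}, we study the scalar function that selects the threshold.
In~\S\ref{ss:decomposition}, we build the primal and dual objects that will bound
$\LL$ from above and from below. In this section, $x\in\RR^d\setminus\{0\}$ is
fixed, and
\[
  l=\ell_0(x),\qquad \mu=\min\{|x_i| \mid x_i\ne0\},\qquad I_x=[\mu,\norm{x}_1].
\]

\subsection{The mean norm function}
\label{ss:G}

\begin{definition}
\label{de:threshold}
For $\tau\in I_x$, we set
\[
  \pi_i=\min\{1,|x_i|/\tau\},\qquad
  z_i=\sign(x_i)\max\{|x_i|,\tau\},\qquad
  m_j=\norm{z}_{p,j},
\]
\[
  \kappa=\sum_{i}\pi_i,\qquad k=\lceil\kappa\rceil-1,\qquad
  \eta=\kappa-k\in\,]0,1].
\]
All these quantities depend on $\tau$. The \emph{mean norm function}
$G_x:I_x\to\RR$ is
\begin{equation}
  G_x(\tau)=(1-\eta)\,m_k+\eta\,m_{k+1}.
  \label{eq:G}
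\end{equation}
\end{definition}

Note that $x_i=\pi_iz_i$ for every~$i$. For computations, we separate large and
small entries:
\begin{equation}
  r=\big|\{i \mid |x_i|>\tau\}\big|,\qquad
  A=\Big(\sum_{|x_i|>\tau}|x_i|^p\Big)^{1/p},\qquad
  T=\sum_{|x_i|\le\tau}|x_i|,\qquad n=k-r .
  \label{eq:rAT}
\end{equation}
We have $T>0$ because $\tau\ge\mu$, and $\kappa=r+T/\tau\le l$. Hence
$r\le k\le l-1$. The vector $z$ has $r$ entries of modulus larger than $\tau$ and
$l-r$ entries of modulus $\tau$; its other entries vanish. Consequently,
\begin{equation}
  n+\eta=\frac{T}{\tau},\qquad
  m_k^p=A^p+n\tau^p,\qquad
  m_{k+1}^p=A^p+(n+1)\tau^p .
  \label{eq:m}
\end{equation}
The function $\tau\mapsto\kappa$ is continuous and strictly decreasing on $I_x$.
At the endpoints,
\begin{subequations}
\label{eq:ends}
\begin{align}
  \tau=\mu &\implies \kappa=l,\quad k=l-1,\quad \eta=1,\quad m_{k+1}=\norm{x}_p,
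  \label{eq:left}\\
  \tau=\norm{x}_1 &\implies \kappa=1,\quad k=0,\quad \eta=1,\quad
  m_{k+1}=\norm{x}_1 .
  \label{eq:right}
\end{align}
\end{subequations}
In particular, $k\ge1$ and $m_k>0$ when $\tau<\norm{x}_1$.

\begin{proposition}
\label{pr:G}
The function $G_x$ is a continuous increasing bijection from $I_x$ onto
$[\norm{x}_p,\norm{x}_1]$.
\end{proposition}

\begin{proof}
The values at the endpoints are given by~\eqref{eq:ends}. Continuity follows from
the expression $G_x(\tau)=\sum_j\max\{0,1-|\kappa-j|\}\,m_j$, in which $\kappa$
and each $m_j$ are continuous in~$\tau$.

All but finitely many interior points $\tau$ of $I_x$ satisfy $\kappa\notin\ZZ$
and $\tau\ne|x_i|$ for every~$i$. Near such a point, $r$, $k$, $A$ and $T$ are
constant. Differentiating~\eqref{eq:m} with respect to $\tau$ gives
\[
  \tau\eta'=-(n+\eta),\qquad
  \tau m_k'=n\tau^pm_k^{1-p},\qquad
  \tau m_{k+1}'=(n+1)\tau^pm_{k+1}^{1-p}.
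\]
As $0<m_k<m_{k+1}$ and $(1-\eta)n+\eta(n+1)=n+\eta$, we obtain
\begin{align*}
  \tau G_x'(\tau)
  &=(1-\eta)n\tau^pm_k^{1-p}+\eta(n+1)\tau^pm_{k+1}^{1-p}-(n+\eta)(m_{k+1}-m_k)\\
  &\ge(n+\eta)\big(\tau^pm_{k+1}^{1-p}-m_{k+1}+m_k\big)\\
  &=(n+\eta)\,m_k\big(1-(m_k/m_{k+1})^{p-1}\big)>0 .
  \tag{since $\tau^p=m_{k+1}^p-m_k^p$}
\end{align*}
Being continuous, $G_x$ is therefore strictly increasing.
\end{proof}

\subsection{A decomposition on two consecutive levels, and a dual vector}
\label{ss:decomposition}

\begin{proposition}
\label{pr:primal}
Let $\tau\in I_x$. There are a family $\mathcal K$ of at most $d+1$ nonempty
subsets of the support of~$x$, and positive weights
$(\lambda_K)_{K\in\mathcal K}$, with the following properties.
Each $K\in\mathcal K$ satisfies $|K|\in\{k,k+1\}$ and $\norm{z_K}_p=m_{|K|}$.
The vectors $s^K=z_K/m_{|K|}\in\SPHERE$ satisfy $\ell_0(s^K)=|K|$ and
\begin{equation}
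  x=\sum_{K\in\mathcal K}\lambda_Ks^K,\qquad
  \sum_{|K|=k}\lambda_K=(1-\eta)m_k,\qquad
  \sum_{|K|=k+1}\lambda_K=\eta\,m_{k+1}.
  \label{eq:decomposition}
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{le:madow} provides a random set $\KK$, taking at most $d+1$ values,
such that
\[
  \PP(i\in\KK)=\pi_i,\qquad \PP(|\KK|=k)=1-\eta,\qquad \PP(|\KK|=k+1)=\eta .
\]
Let $\mathcal K$ consist of the values taken with positive probability. None of
them is empty, because $k=0$ forces $\eta=1$ by~\eqref{eq:right}.

Every $K\in\mathcal K$ contains the $r$ indices with $|x_i|>\tau$, for which
$\pi_i=1$. It contains no index with $x_i=0$, for which $\pi_i=0$. Its remaining
$|K|-r$ indices have $|z_i|=\tau$. Hence $\ell_0(z_K)=|K|$ and,
by~\eqref{eq:m}, $\norm{z_K}_p=m_{|K|}$. Finally, $\EE[z_\KK]=x$ because
$\pi_iz_i=x_i$. The weights $\lambda_K=\PP(\KK=K)\,m_{|K|}$ thus
satisfy~\eqref{eq:decomposition}.
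\end{proof}

This proof shows that $G_x(\tau)=\EE\norm{z_\KK}_p$, which explains the name of
$G_x$. Next, we exhibit one affine minorant of $\ell_0$ on $\BALL$ that is exact
at all the points $s^K$.

\begin{proposition}
\label{pr:dual}
Let $\tau\in I_x$, and define $y\in\RR^d$ by
\begin{equation}
  y_i=\frac{\sign(x_i)\max\{|x_i|,\tau\}^{p-1}}{m_{k+1}^{p-1}-m_k^{p-1}},
  \qquad i=1,\dots,d .
  \label{eq:y}
\end{equation}
Then $\lconj(y)=\norm{y}_{q,k}-k$, and
\begin{equation}
  \scal{s^K}{y}-\lconj(y)=|K|,\qquad\forall K\in\mathcal K .
  \label{eq:contact}
\end{equation}
\end{proposition}

\begin{proof}
Let $D>0$ be the denominator in~\eqref{eq:y}. We have $|y_i|=|z_i|^{p-1}/D$ and
$(p-1)q=p$, so that $\norm{y}_{q,j}=m_j^{p-1}/D$ for every~$j$. In particular,
$\norm{y}_{q,k+1}-\norm{y}_{q,k}=1$. By Lemma~\ref{le:concave},
$\lconj(y)=\norm{y}_{q,j}-j$ for $j\in\{k,k+1\}$. For $K\in\mathcal K$ and
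$j=|K|$, we conclude that
\[
  \scal{s^K}{y}=\frac{\norm{z_K}_p^p}{m_jD}=\frac{m_j^{p-1}}{D}
  =\norm{y}_{q,j}=\lconj(y)+j .
  \qedhere
\]
\end{proof}

\section{Explicit hidden convexity in the $\ell_0$ pseudonorm}
\label{sec:main}

We prove the formula for $\LL$ in~\S\ref{ss:formula} and draw geometric
consequences in~\S\ref{ss:levels}. We turn to matrices and to sequences
in~\S\ref{ss:extensions}.

\subsection{The function $\LL$ on the whole unit ball}
\label{ss:formula}

\begin{theorem}
\label{th:main}
Let $d\ge1$, $1<p<\infty$ and $x\in\BALL\setminus\{0\}$. The equation
\begin{equation}
  G_x(\tau)=\min\{1,\norm{x}_1\}
  \label{eq:threshold}
\end{equation}
has a unique solution $\tau\in I_x$. With the quantities of
Definition~\ref{de:threshold} evaluated at this~$\tau$, we have
\begin{equation}
  \LL(x)=k+\eta\,m_{k+1},\qquad\text{where}\quad 0<\eta\,m_{k+1}\le1 .
  \label{eq:formula}
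\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item\label{it:decomposition}
The vector $x$ is a convex combination of points of $\SPHERE\cup\{0\}$ having $k$
or $k+1$ nonzero entries, and the corresponding average of $\ell_0$ is $\LL(x)$.
The origin is not used when $\norm{x}_1\ge1$.
\item\label{it:subgradient}
The vector $y$ in~\eqref{eq:y} is a subgradient of $\LL$ at $x$.
\item\label{it:ends}
If $\norm{x}_1\le1$, then $\LL(x)=\norm{x}_1$. If $x\in\SPHERE$, then
$\LL(x)=\ell_0(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\norm{x}_p\le\min\{1,\norm{x}_1\}\le\norm{x}_1$, Proposition~\ref{pr:G}
gives existence and uniqueness of~$\tau$. Put $\theta=\eta\,m_{k+1}$, so that
$0<\theta\le G_x(\tau)\le1$.

We complete the decomposition~\eqref{eq:decomposition} into a convex combination
by giving the origin the weight $\lambda_0=1-G_x(\tau)\ge0$. If $\lambda_0>0$,
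then $G_x(\tau)=\norm{x}_1$. In that case $\tau=\norm{x}_1$, hence $k=0$, and
$\lconj(y)=0$ by Proposition~\ref{pr:dual}. In all cases, therefore,
\begin{equation}
  \lambda_0\,k=0,\qquad\lambda_0\,\lconj(y)=0 .
  \label{eq:slack}
\end{equation}
By~\eqref{eq:decomposition} and~\eqref{eq:slack}, the average of $\ell_0$ over
this convex combination is
\begin{equation}
  \sum_{K\in\mathcal K}\lambda_K|K|=k\,G_x(\tau)+\theta=k+\theta .
  \label{eq:average}
\end{equation}

\noindent$\bullet$ Upper bound. Convexity of $\LL$ and~\eqref{eq:sandwich} give
\[
  \LL(x)\le\lambda_0\LL(0)+\sum_{K\in\mathcal K}\lambda_K\LL(s^K)
  \le\sum_{K\in\mathcal K}\lambda_K|K|=k+\theta .
\]

\noindent$\bullet$ Lower bound. With $y$ as in~\eqref{eq:y},
\begin{align*}
  \LL(x)&\ge\scal{x}{y}-\lconj(y)
  \tag{by~\eqref{eq:L0}}\\
  &=\sum_{K\in\mathcal K}\lambda_K\big(\scal{s^K}{y}-\lconj(y)\big)
  \tag{by~\eqref{eq:decomposition} and~\eqref{eq:slack}}\\
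  &=k+\theta .
  \tag{by~\eqref{eq:contact} and~\eqref{eq:average}}
\end{align*}

The two bounds prove~\eqref{eq:formula} and Item~\ref{it:decomposition}. They
also show that the affine minorant $\scal{\cdot}{y}-\lconj(y)$ of $\LL$ is exact
at~$x$, which is Item~\ref{it:subgradient}.

If $\norm{x}_1\le1$, the solution of~\eqref{eq:threshold} is $\tau=\norm{x}_1$,
and \eqref{eq:right} yields $\LL(x)=\norm{x}_1$. If $\norm{x}_p=1$, the solution
is $\tau=\mu$, and \eqref{eq:left} yields $\LL(x)=(l-1)+1=\ell_0(x)$.
\end{proof}

By~\eqref{eq:rAT} and~\eqref{eq:m}, one evaluation of $G_x$ takes $O(d)$
operations and requires no sorting. Equation~\eqref{eq:threshold} can thus be
solved by bisection, at linear cost per step.

The theorem also parametrizes the graph of $\LL$ without any equation to solve.
For any $x\ne0$ and any $\tau\in I_x$, divide both $x$ and $\tau$ by $G_x(\tau)$.
This leaves $k$ and $\eta$ unchanged and produces a solution
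of~\eqref{eq:threshold}, so that
\[
  \LL\Big(\frac{x}{G_x(\tau)}\Big)=k+\frac{\eta\,m_{k+1}}{G_x(\tau)} .
\]
As $\tau$ runs through $I_x$, the argument runs through the segment from
$x/\norm{x}_p$ to $x/\norm{x}_1$.

\subsection{Level sets and extremal properties}
\label{ss:levels}

\begin{corollary}
\label{co:levels}
\leavevmode
\begin{enumerate}
\item\label{it:levels}
For every real $t\in[0,d]$, we have $\{x\in\RR^d\mid\LL(x)\le t\}=C_t$, with
$C_t$ as in~\eqref{eq:Ct}.
\item\label{it:greatest}
The greatest convex function on $\RR^d$ that agrees with $\ell_0$ on $\SPHERE$ is
$\max\{1,\LL\}$.
\item\label{it:phi}
Let $\varphi:[0,d]\to\RR$ be nondecreasing, convex, and affine on each interval
$[j,j+1]$ with $j$ an integer. The greatest convex function on $\BALL$ below
$\varphi\circ\ell_0$ is $\varphi\circ\LL$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item~\ref{it:decomposition} of Theorem~\ref{th:main} shows that
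$x\in C_{\LL(x)}$ for every $x\in\BALL\setminus\{0\}$. This is also true for
$x=0$.

\noindent$\bullet$ Item~\ref{it:levels}. As the sets $C_t$ are nested,
$\LL(x)\le t$ implies $x\in C_t$. Conversely, convexity and~\eqref{eq:sandwich}
give $\LL\le j$ on $C_j$, and then $\LL\le j+\theta$ on $C_{j+\theta}$.

\noindent$\bullet$ Item~\ref{it:greatest}. The function $\max\{1,\LL\}$ is convex,
equals $\ell_0$ on $\SPHERE$, and is infinite outside~$\BALL$. Let $h$ be convex
and equal to $\ell_0$ on $\SPHERE$, and let $x\in\BALL$. If $\norm{x}_1\ge1$, then
$h(x)\le\LL(x)$ by Item~\ref{it:decomposition} of Theorem~\ref{th:main}.
Otherwise, $x$ is a convex combination of the canonical basis vectors and their
opposites, so that $h(x)\le1$.

\noindent$\bullet$ Item~\ref{it:phi}. On $\BALL$, the function $\varphi\circ\LL$
is convex and below $\varphi\circ\ell_0$. Any other such function $h$ satisfies
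$h\le\varphi(j)$ on $C_j$. Hence
$h\le(1-\theta)\varphi(j)+\theta\varphi(j+1)=\varphi(j+\theta)$ on
$C_{j+\theta}$, and we conclude with $x\in C_{\LL(x)}$.
\end{proof}

\subsection{The rank function and sequence spaces}
\label{ss:extensions}

Fazel \cite{Fazel} proved that the convex envelope of the rank on the spectral
norm ball is the nuclear norm. For the Frobenius ball and the other Schatten
balls, a variational expression is given in \cite{BCDP}. The usual transfer
argument for functions of singular values \cite{Lewis} now makes the envelope
explicit.

\begin{corollary}
\label{co:rank}
Consider real $d_1\times d_2$ matrices, let $d=\min\{d_1,d_2\}$, and let
$s(M)\in\RR^d$ list the singular values of $M$ in nonincreasing order.
The greatest convex function below the rank on the Schatten ball
$\{M\mid\norm{s(M)}_p\le1\}$ is $M\mapsto\LL(s(M))$. It is lsc, it is given
by~\eqref{eq:formula} with $x=s(M)$ when $M\neq 0$, and it equals the rank when
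$\norm{s(M)}_p=1$.
\end{corollary}

\begin{proof}
We first check that
\[
  \LL(s(M))=\sup_N\big[\Tr(MN^\top)-\lconj(s(N))\big].
\]
The inequality $\ge$ follows from von Neumann's trace inequality
$\Tr(MN^\top)\le\scal{s(M)}{s(N)}$. For $\le$, take a singular value
decomposition $M=U\diag(s(M))V^\top$, test $N=U\diag(y)V^\top$, and use the
invariance of $\lconj$ under permutations and sign changes. Hence $\LL\circ s$ is
convex and lsc. It lies below the rank $\ell_0\circ s$ on the ball.

Let $h$ be convex and below the rank on the ball. Then
$x\mapsto h(U\diag(x)V^\top)$ is convex and below $\ell_0$ on $\BALL$.
By Corollary~\ref{co:levels} with $\varphi(t)=t$, we get $h(M)\le\LL(s(M))$.
The remaining claims follow from Theorem~\ref{th:main}.
\end{proof}

The dimension does not appear in~\eqref{eq:formula}, and hidden convexity passes
to the space $\ell^p(\NN)$, on which $\ell_0$ may take the value $+\infty$.

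\begin{proposition}
\label{pr:sequences}
Let $\LL^\infty$ be the greatest convex lsc function on $\ell^p(\NN)$ that lies
below $\ell_0$ on the unit ball. Then $\LL^\infty=\ell_0$ on the unit sphere.
Let $0<\norm{x}_p<1$. If $\norm{x}_1=+\infty$, then $\LL^\infty(x)=+\infty$.
Otherwise, $\LL^\infty(x)$ is given by~\eqref{eq:threshold}--\eqref{eq:formula},
with $I_x=\,]0,\norm{x}_1]$ when the support of $x$ is infinite.
\end{proposition}

\begin{proof}
Let $x^N$ be the truncation of $x$ to its first $N$ entries, viewed either as a
sequence or as a vector of $\RR^N$. The function $x\mapsto\sup_N\LL(x^N)$ is
convex, lsc and below $\ell_0$ on the ball, so it is at most $\LL^\infty$.
Restricting $\LL^\infty$ to $\RR^N$ shows that $\LL^\infty(x^N)\le\LL(x^N)$.
Since $x^N\to x$, lower semicontinuity gives
\begin{equation}
  \LL^\infty(x)=\sup_N\LL(x^N),\qquad\text{and then}\qquad
  \LL^\infty(x^N)=\LL(x^N).
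  \label{eq:sup}
\end{equation}
This settles finitely supported sequences, and it yields
$\LL^\infty\ge\norm{\cdot}_1$ by~\eqref{eq:sandwich}. From now on, the support of
$x$ is infinite.

\noindent$\bullet$ Let $\norm{x}_p=1$, and suppose that $\LL^\infty(x)\le j$ for
an integer~$j$. Then $x^N\in C_j$ for $N>j$, by Corollary~\ref{co:levels}.
Testing against $w_i=\sign(x_i)|x_i|^{p-1}$ gives
$\norm{x^N}_p^p\le\norm{w^N}_{q,j}\le\norm{x}_{p,j}^{p-1}$. In the limit,
$\norm{x}_{p,j}\ge1=\norm{x}_p$, which is impossible for an infinite support.
Hence $\LL^\infty(x)=+\infty=\ell_0(x)$.

\noindent$\bullet$ Let $\norm{x}_p<1$ and $\norm{x}_1<+\infty$. For
$\tau\in\,]0,\norm{x}_1]$, the numbers $\kappa$, $r$ and $m_j$ are finite, the
sequences $z$ and $y$ are bounded, and \eqref{eq:m} holds. The proof of
Proposition~\ref{pr:G} applies on each compact subinterval, so $G_x$ is continuous
and strictly increasing, with $G_x(\norm{x}_1)=\norm{x}_1$.
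Lemma~\ref{le:madow} covers summable sequences, so Proposition~\ref{pr:primal}
holds with a countable family~$\mathcal K$. By Jensen's inequality and dominated
convergence,
\[
  G_x(\tau)^p\le\EE\norm{z_\KK}_p^p=\sum_i|x_i|\max\{|x_i|,\tau\}^{p-1}
  \xrightarrow[\tau\to0]{}\norm{x}_p^p<\min\{1,\norm{x}_1\}^p .
\]
Thus \eqref{eq:threshold} has a unique solution $\tau$. Put
$\theta=\eta\,m_{k+1}$.

Each partial sum of $\sum_K\lambda_Ks^K$ is a convex combination of the origin and
of finitely many~$s^K$. By~\eqref{eq:average}, the value of $\LL^\infty$ there is
at most $k+\theta$. These partial sums converge to $x$ in $\ell^p(\NN)$, so
$\LL^\infty(x)\le k+\theta$.

For the converse, the proof of Proposition~\ref{pr:dual} applies with $\lconj(y)$
replaced by $\beta=\sup_{j\ge0}[\norm{y}_{q,j}-j]$. The computation of the lower
bound in Theorem~\ref{th:main} then gives $\scal{x}{y}-\beta=k+\theta$; sums may
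be interchanged because all products $s^K_iy_i$ are nonnegative. As
$\lconj(y^N)\le\beta$, we obtain
$\LL(x^N)\ge\scal{x^N}{y^N}-\beta\to k+\theta$, and \eqref{eq:sup} concludes.
\end{proof}

\section{The Euclidean case}
\label{sec:euclid}

In this section $p=2$, as in \cite{CDL21}. We determine the algebraic nature of
$\LL$ in~\S\ref{ss:algebraic}. In~\S\ref{ss:perspective}, we compare $\LL$ with a
piecewise rational function.

\subsection{Closed forms, and the obstruction in dimension three}
\label{ss:algebraic}

\begin{proposition}
\label{pr:sextic}
Let $\norm{x}_2\le1<\norm{x}_1$, let $\tau$ solve~\eqref{eq:threshold}, and use
the notation~\eqref{eq:rAT}. The number $c=(m_k+m_{k+1})/\tau$ satisfies
\begin{equation}
  (c-T)^2\big((c^2-1)^2-4nc^2\big)=A^2c^2(c^2-1-2n)^2,
  \label{eq:sextic}
\end{equation}
and we have
\begin{equation}
  \tau=\frac{2(c-T)}{c^2-1-2n},\qquad
  \LL(x)=k+(T-n\tau)\frac{c^2+1}{2c}.
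  \label{eq:Lc}
\end{equation}
In the two extreme cases for $r$, the value is
\begin{subequations}
\label{eq:closed}
\begin{align}
  \LL(x)&=k+\frac{\norm{x}_1-\sqrt k}{\sqrt{k+1}-\sqrt k}&&\text{if }r=0,
  \label{eq:flat}\\
  \LL(x)&=k+\frac{1-A}{2}+\frac{T^2}{2(1-A)}&&\text{if }r=k.
  \label{eq:nail}
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
Here $\tau<\norm{x}_1$, so $m_k>0$. By~\eqref{eq:m}, we have
$\tau^2c^2>m_k^2+m_{k+1}^2\ge(2n+1)\tau^2$, that is, $c^2-1-2n>0$. From
$m_{k+1}^2-m_k^2=\tau^2$, we get $m_{k+1}-m_k=\tau/c$, hence
\[
  m_k=\tau\frac{c^2-1}{2c},\qquad m_{k+1}=\tau\frac{c^2+1}{2c}.
\]
As $\eta\tau=T-n\tau$, Equation~\eqref{eq:threshold} reads
$m_k+(T-n\tau)/c=1$. This is the first equality in~\eqref{eq:Lc}, and the second
one is~\eqref{eq:formula}. The relation $A^2=m_k^2-n\tau^2$ reads
$4A^2c^2=\tau^2((c^2-1)^2-4nc^2)$. Substituting the value of $\tau$
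gives~\eqref{eq:sextic}.

If $r=0$, then $m_k=\tau\sqrt k$ and $m_{k+1}=\tau\sqrt{k+1}$. Thus
\eqref{eq:y} becomes $y_i=\sign(x_i)/(\sqrt{k+1}-\sqrt k)$, and the equality
$\LL(x)=\scal{x}{y}-\norm{y}_{2,k}+k$ is~\eqref{eq:flat}.
If $r=k$, then $n=0$, $c>1$ and $c>T$, so that \eqref{eq:sextic} reduces to
$c-T=Ac$. Inserting $c=T/(1-A)$ in~\eqref{eq:Lc} gives~\eqref{eq:nail}.
\end{proof}

When $d=2$, necessarily $k=1$ and $r\in\{0,1\}$, and \eqref{eq:closed} returns the
formulas of \cite[Proposition~4.3]{CDL21}. The intermediate case $0<r<k$ first
occurs for $d=3$, and it admits no such formula.

\begin{theorem}
\label{th:radicals}
For every $d$ and every $x\in\BALL$, the number $\LL(x)$ is algebraic of degree at
most six over $\QQ(x_1,\dots,x_d)$. For $d\ge3$ and
$x=(\frac45,\frac25,\frac25,0,\dots,0)$, it has degree exactly six over~$\QQ$ and
cannot be expressed by radicals.
\end{theorem}

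\begin{proof}
The first claim is clear when $\norm{x}_1\le1$. Otherwise, \eqref{eq:sextic} is a
polynomial equation in $c$ over $\QQ(x_1,\dots,x_d)$. It has degree six, since
the coefficient of $c^6$ is $1-A^2$ and $A<\norm{x}_2\le1$. By~\eqref{eq:Lc},
$\LL(x)$ belongs to $\QQ(x_1,\dots,x_d,c)$.

For the given point, $G_x(2/5)=\sqrt{24}/5<1$ and $G_x(4/5)=\sqrt{32}/5>1$.
Hence $2/5<\tau<4/5$, which gives $r=1$, $A=T=4/5$ and $2<\kappa<3$, that is,
$k=2$ and $n=1$. After multiplication by~$25$, Equation~\eqref{eq:sextic} becomes
$Q(c)=0$, where
\begin{equation}
\begin{split}
  Q(X)&=(5X-4)^2(X^4-6X^2+1)-16X^2(X^2-3)^2\\
      &=9X^6-40X^5-38X^4+240X^3-215X^2-40X+16 .
\end{split}
\label{eq:Q}
\end{equation}
By Lemma~\ref{le:galois}, $Q$ is irreducible over $\QQ$, and its Galois group is
primitive and not solvable. Primitivity means that there is no field strictly
between $\QQ$ and $\QQ(c)$. Now, \eqref{eq:Lc} gives
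\[
  2c(c^2-3)\big(\LL(x)-2\big)=(Tc^2-2c-T)(c^2+1).
\]
If $\LL(x)$ were rational, then $c$ would have degree at most four over $\QQ$.
So $\LL(x)$ is irrational, and $\QQ(\LL(x))=\QQ(c)$. The Galois closure of this
field has a nonsolvable group. By Galois's criterion, $\LL(x)$ cannot be
expressed by radicals.
\end{proof}

\subsection{The gap with the perspective relaxation}
\label{ss:perspective}

A standard convex relaxation of $\ell_0$ on the Euclidean ball is the
\emph{perspective relaxation}
\begin{equation}
  \PR(x)=\min\Big\{\sum_{i=1}^du_i\ \Big|\ u\in[0,1]^d,\
  \sum_{i=1}^d\frac{x_i^2}{u_i}\le1\Big\},\qquad x\in\BALL,
  \label{eq:R}
\end{equation}
where $0/0=0$ and $a/0=+\infty$ for $a>0$. G\'omez and Xie \cite{GX} study the
underlying set, and show that it is a close but inexact approximation of the
convex hull of the ball with indicator variables.

The feasible pairs $(x,u)$ form a compact convex set, so $\PR$ is convex and lsc.
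Taking for $u$ the indicator vector of the support of $x$ gives $\PR\le\ell_0$ on
$\BALL$, hence $\PR\le\LL$. On $\SPHERE$, feasibility forces $u_i=1$ on the
support, so that $\PR=\ell_0$ there.

The solution of~\eqref{eq:R} is known \cite{WWLZ}. For $x\ne0$, choose
$\rho\ge\mu$ such that $\sum_i|x_i|\max\{|x_i|,\rho\}=1$. Then
$u_i=\min\{1,|x_i|/\rho\}$ makes the constraint active and minimizes each
Lagrangian term $u_i+x_i^2/(\rho^2u_i)$ over $[0,1]$, so it is optimal. With $r$,
$A$, $T$ defined by~\eqref{eq:rAT} at the threshold $\rho$, this gives
\begin{equation}
  \PR(x)=r+\frac{T^2}{1-A^2}.
  \label{eq:Rformula}
\end{equation}
The level sets of $\LL$ tell exactly how much this piecewise rational function
can lose.

\begin{proposition}
\label{pr:gap}
Let $j\in\{0,\dots,d-1\}$ and let $x\in\BALL$ satisfy $j\le\PR(x)\le j+1$. Then
\[
  0\le\LL(x)-\PR(x)\le\varepsilon_j=\tfrac14\big(\sqrt{j+1}-\sqrt j\big)^2 .
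\]
For every such $j$, the upper bound is attained.
\end{proposition}

\begin{proof}
Write $\PR(x)=j+\theta$, and let $u$ be optimal in~\eqref{eq:R}. Fix $y\ne0$, and
put $a=\norm{y}_{2,j}$ and $b=\norm{y}_{2,j+1}$. The Cauchy--Schwarz inequality,
together with $u\in[0,1]^d$ and $\sum_iu_i=j+\theta$, gives
\[
  \scal{x}{y}^2\le\sum_iu_iy_i^2\le(1-\theta)a^2+\theta b^2 .
\]
Write the right-hand side as $((1-\xi)a+\xi b)^2$ with $\xi\in[0,1]$, taking
$\xi=\theta$ if $a=b$. Expanding the square, and using $(j+1)a^2\ge jb^2$, we get
\[
  \xi-\theta=\xi(1-\xi)\frac{b-a}{b+a}
  \le\frac14\cdot\frac{\sqrt{j+1}-\sqrt j}{\sqrt{j+1}+\sqrt j}=\varepsilon_j .
\]
Let $t=j+\min\{1,\theta+\varepsilon_j\}$. By~\eqref{eq:sigmaCt}, we have shown
that $\scal{x}{y}\le\sigma_{C_t}(y)$ for all~$y$. Hence $x\in C_t$, and
$\LL(x)\le t$ by Corollary~\ref{co:levels}.

For sharpness, let $x$ have $d$ equal positive entries with sum
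$T=(\sqrt j+\sqrt{j+1})/2$. Then $\norm{x}_2=T/\sqrt d\le1$, and $r=0$ for every
threshold at least $\mu$. By~\eqref{eq:Rformula},
$\PR(x)=T^2=j+\frac12-\varepsilon_j$. If $j=0$, then $\LL(x)=\norm{x}_1=\frac12$.
If $j\ge1$, then \eqref{eq:flat} applies. The condition $0<\LL(x)-k\le1$ forces
$k=j$, so that $\LL(x)=j+\frac12$.
\end{proof}

\section{Conclusion}

The hidden convexity theorem of Chancelier and De Lara identifies $\LL$ on the
unit sphere. We have identified it on the whole ball, in every dimension and for
every $\ell_p$ norm with $1<p<\infty$, and we have carried the result over to
matrices and sequences. One scalar threshold gives the value, a subgradient and
an optimal decomposition on two consecutive sparsity levels. In the Euclidean
case, no formula in radicals exists beyond dimension two, while the perspective
relaxation is within $\frac14(\sqrt{j+1}-\sqrt j)^2$ of $\LL$ between levels $j$
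and $j+1$. Our argument relies on the symmetry and separability of $\ell_p$ norms.
It does not give formulas for the other norms, or for the nonconvex functions
of~$\ell_0$, that are covered by the existence result of \cite{CDL22b}.

\appendix

\section{Appendix}
\label{app}

\subsection{Systematic sampling}

We include a proof of the following classical fact \cite{Madow}.

\begin{lemma}
\label{le:madow}
Let $\pi_1,\pi_2,\dots$ be a finite or infinite sequence in $[0,1]$ with sum
$k+\eta$, where $k\ge0$ is an integer and $0<\eta\le1$. There is a random set
$\KK$ of indices such that $\PP(i\in\KK)=\pi_i$ for all~$i$,
$\PP(|\KK|=k+1)=\eta$ and $\PP(|\KK|=k)=1-\eta$. If the sequence has $d$ terms,
then $\KK$ takes at most $d+1$ values.
\end{lemma}

\begin{proof}
Put $a_0=0$ and $a_i=\pi_1+\dots+\pi_i$. The intervals $[a_{i-1},a_i[$ partition
$[0,k+\eta[$. Let $U$ be uniform on $[0,1[$, and let $\KK$ be the set of indices
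$i$ such that $[a_{i-1},a_i[$ meets $U+\ZZ$. The $i$th interval contains at most
one point of $U+\ZZ$, and it contains one with probability $\pi_i$. Hence $|\KK|$
is the number of points of $U+\ZZ$ in $[0,k+\eta[$. This number is $k+1$ if
$U<\eta$, and $k$ otherwise. With $d$ terms, the fractional parts of
$a_1,\dots,a_d$ cut $[0,1[$ into at most $d+1$ half-open intervals, on each of
which $\KK$ is constant.
\end{proof}

\subsection{The Galois group of the polynomial $Q$}

We use two classical theorems \cite[Chapters~13 and~14]{Cox}.
The first is Dedekind's: if a monic integer polynomial factors modulo a prime
into distinct irreducible polynomials, then its Galois group contains a
permutation whose cycle lengths are the degrees of the factors.
The second is Galois's: the degree of a solvable primitive permutation group is a
prime power.

\begin{lemma}
\label{le:galois}
The polynomial $Q$ in~\eqref{eq:Q} is irreducible over $\QQ$. Its Galois group is
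primitive on the six roots and is not solvable.
\end{lemma}

\begin{proof}
\noindent$\bullet$ Reduction modulo $3$. We have
\[
  Q\equiv(X+1)^2(X^4+1)-X^6\equiv2X^5+X^4+X^2+2X+1\pmod 3 .
\]
This quintic takes the values $1,1,2$ at $0,1,2$, so it has no linear factor. The
monic irreducible quadratics over $\mathbb F_3$ are $X^2+1$ and the two factors of
$X^4+1=(X^2+X+2)(X^2+2X+2)$. The quintic is congruent to $X+1$ modulo $X^2+1$, and
to the unit $-X^6$ modulo $X^4+1$. It thus has no quadratic factor, and it is
irreducible.

The polynomial $\widetilde Q(X)=X^6Q(16/X)/16$ is monic with integer coefficients.
Its roots are the numbers $16/c$ with $Q(c)=0$, so it has the same Galois
permutation group as~$Q$. Since $16\equiv1\pmod3$, its reduction is $X$ times the
reciprocal of the above quintic, which is also irreducible. By Dedekind's theorem,
the Galois group contains a $5$-cycle.

\noindent$\bullet$ Irreducibility. If $Q$ were reducible, the $5$-cycle would force
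factors of degrees $1$ and $5$. Then $Q$ would have a rational root with
denominator dividing~$9$, hence a root modulo~$5$. But
$Q\equiv4X^6+2X^4+1\pmod5$ takes the values $1,2,4$ at $0,\pm1,\pm2$. So $Q$ is
irreducible.

\noindent$\bullet$ The group. A transitive group of degree six that contains a
$5$-cycle is doubly transitive, hence primitive. As six is not a prime power, it
is not solvable.
\end{proof}

\end{document}
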